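\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\rx}{\mathsf{r}}
\newcommand{\tx}{\mathsf{t}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Conditions for $M/2$ Degrees of Freedom per User\\ in Multi-Antenna Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"ul et al., 2018, showed that an injectivity condition is necessary for $1/2$ degree of freedom (DoF) per user in almost all fully connected single-antenna interference channels. We study constant $K$-user channels with $M$ antennas per node, arbitrary direct links, and cross links that are each zero or invertible. We give an algebraic condition that is necessary for $M/2$ DoF per user in every such channel, with no exceptional set. It is also sufficient if $K=3$, and for every $K$ if the normalized cross links are completely reducible. In particular, it decides the question for all real and complex single-antenna channels of any topology. The injectivity condition turns out not to be necessary when links may be absent.
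\end{abstract}

\section{INTRODUCTION}

Interference alignment gives each user of a generic time-varying interference channel (IC) half of its interference-free degrees of freedom (DoF) \cite{CJ}. For constant channels the same holds for almost all gains \cite{MOMK}, but it fails for fully connected single-antenna ICs with rational gains and $K\ge3$ users \cite{EO}. Wu et al.\ \cite{WSV} and Stotz and B\"olcskei \cite{SB} obtained DoF-formulas valid for almost all matrices. Stotz et al.\ \cite{SJBS} found an injectivity condition that guarantees $1/2$ DoF per user, and G\"ul et al.\ \cite{GBS} showed it to be necessary for almost all fully connected matrices. The journal version \cite{GSJBS} allows arbitrary topologies, again with necessity for almost all matrices. It removes the exceptional set for three-user ICs that are not fully connected. Since the matrices violating the condition form a null set themselves, an unspecified null set of exceptions is a serious limitation. For $M$ antennas per node, almost all channels give $M/2$ DoF per user \cite{GMK}, and a DoF-formula in terms of information dimension is available \cite{SBvec}. We know of no earlier criterion that decides whether a given multi-antenna channel has this property.

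This paper strengthens the main theorem of \cite{GBS} by removing the exceptional set, by allowing any topology, and by allowing any number of antennas, provided each cross link is zero or invertible. Our condition is necessary for all such channels. It is sufficient under an explicit hypothesis on the cross links, which always holds for $M=1$ and for $K=3$. The main difficulty is that the cross links now generate a noncommutative algebra with zero divisors. We show that codes achieving $M/2$ DoF per user define a rank function on this algebra, and that injectivity must be replaced by one inequality for each subspace of the receive space. Conversely, we build codes from matrix representations of the algebra.

Several ideas come from earlier work. Entropy balancing is from \cite{GBS}; we apply it directly to block codes, using versions of the sumset inequalities in \cite{KV,Tao}. That the multipliers which nearly preserve a set behave like a ring is familiar from sum-product theory \cite{BKT}. Our graph components correspond to the alignment sets of \cite{Jafar}. The rank functions are those of Malcolmson \cite{Mal}. The subspace inequalities are modeled on the rational obstructions in Diophantine approximation on matrices \cite{ABRS} and on a related criterion for general quiver representations \cite{CB}.

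\section{SYSTEM MODEL}

There are $K$ transmitter-receiver pairs with $M\ge1$ antennas at every node. Receiver $i$ observes
\[
Y_i=\sqrt{\snr}\sum_{j=1}^K\bH_{ij}X_j+Z_i ,
\]
where the matrices $\bH_{ij}\in\R^{M\times M}$ are constant and known to all nodes. We write $\bH=(\bH_{ij})$. \emph{Throughout, each cross link $\bH_{ij}$, $i\ne j$, is zero or invertible.} This is no restriction for $M=1$. The direct links $\bH_{ii}$ are arbitrary. A complex single-antenna IC is the case $M=2$ with $\mathbb{C}$ acting on $\R^2$.

Codewords of length $n$ have energy at most $n$. The noise entries are i.i.d.\ over antennas, receivers, and time. As in \cite{GBS}, an entry $Z$ has a density, $h(Z)>-\infty$, and $H(\lfloor Z\rfloor)<\infty$. Logarithms are to base $2$.

A nonnegative tuple $(d_1,\dots,d_K)$ is \emph{achievable} if, along some sequence $\snr\to\infty$, the capacity region contains rate tuples with $\liminf R_i/(\frac12\log\snr)\ge d_i$ for all $i$. \emph{Each user achieves $M/2$ DoF} if $(M/2,\dots,M/2)$ is achievable. The total number of DoF, $\mathsf{DoF}(\bH)$, is the limit superior of the sum-capacity divided by $\frac12\log\snr$.

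\section{MAIN RESULT}

We first recall the condition of \cite{SJBS,GBS} for $M=1$. Let $\mathcal W$ be the set of polynomials in the cross gains with nonnegative integer coefficients. The \emph{injectivity condition} asks that, after some scaling of rows and columns, $(w_1,w_2)\mapsto w_1+h_{ii}w_2$ be injective on $\mathcal W\times\mathcal W$ for every $i$. Three notions are needed to state our replacement.

\emph{The cross graph} has vertices $\tx_1,\dots,\tx_K,\rx_1,\dots,\rx_K$ and an edge $\{\rx_i,\tx_j\}$ whenever $i\ne j$ and $\bH_{ij}\ne0$. A \emph{scaled version} of $\bH$ has links $B_i\bH_{ij}D_j$ with invertible real $B_i,D_j$. It is \emph{normalized} if the links on a spanning tree of each connected component equal the identity $\bI$. Such a version is obtained by choosing $B_i$ and $D_j$ successively along the trees. Any normalized version may be used below, and we denote it by $\bH$ again.

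\emph{The algebra of a component.} If $a\in\R^{M\times M}$ and $\rank a^2=\rank a$, then $\R^M=\im a\oplus\ker a$. The group inverse $a^\#$ inverts $a$ on $\im a$ and vanishes on $\ker a$. For a component $c$, let $\cA_c$ be the smallest $\Q$-subalgebra of $\R^{M\times M}$ that contains $\bI$ and the cross links of $c$ and is closed under group inverses. For single-antenna ICs, $\cA_c$ is the field generated by the cross gains of $c$. The cross links of $c$ are \emph{completely reducible} if every subspace of $\R^M$ invariant under all of them has an invariant complement.

\emph{A rank function} on a ring $\cA$ assigns a number $\rho(P)\ge0$ to every rectangular matrix $P$ over $\cA$, such that
\begin{equation}\label{axioms}
\rho(PQ)\le\min\{\rho(P),\rho(Q)\},\qquad
\rho\begin{pmatrix}P&T\\0&Q\end{pmatrix}\ge
\rho\begin{pmatrix}P&0\\0&Q\end{pmatrix}=\rho(P)+\rho(Q).
\end{equation}
We call $\rho$ \emph{linear} if it is a finite sum
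\begin{equation}\label{linear}
\rho(P)=\sum_\alpha w_\alpha\rank_{F_\alpha}\pi_\alpha(P),
\end{equation}
where $w_\alpha>0$, the $F_\alpha$ are fields, and the $\pi_\alpha:\cA\to F_\alpha^{k_\alpha\times k_\alpha}$ are unital homomorphisms, applied entrywise.

A matrix over $\cA_c$ is also a real block matrix, and its kernel and image are taken in that sense. Write $[C;P]$ for $C$ stacked on $P$. For a rank function $\rho$ on $\cA_c$ and a real subspace $L\subseteq(\R^M)^q$, set
\begin{equation}\label{dimrho}
\dim_\rho L:=\sup\big\{\rho([C;P])-\rho(C):\ C\in\cA_c^{r\times s},\ P\in\cA_c^{q\times s},\ P(\ker C)\subseteq L\big\},
\end{equation}
where $r,s\ge1$ are arbitrary. This measures the part of $L$ that can be described by equations over $\cA_c$. The axioms give $\rho([C;P])\le\rho(C)+\rho(P)$, so $0\le\dim_\rho L\le q\rho(\bI)$.

Consider a family $(\rho_c)$ of rank functions, one on each $\cA_c$, with $\rho_c(\bI)=M/2$. It is \emph{admissible} if for every user $i$, with $\rx_i\in c$ and $\tx_i\in c'$, and every subspace $S\subseteq\R^M$,
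\begin{align}
\dim_{\rho_c}\{(x,y):x+\bH_{ii}y\in S\}&\le\dim S&&\text{if }c=c',\label{same}\\
\dim_{\rho_c}S+\dim_{\rho_{c'}}\{y:\bH_{ii}y\in S\}&\le\dim S&&\text{if }c\ne c'.\label{diff}
\end{align}

\begin{theorem}\label{main}
For every IC whose cross links are each zero or invertible, the following hold.
\begin{enumerate}
\item[(i)] If each user achieves $M/2$ DoF, then an admissible family exists.
\item[(ii)] If an admissible family of linear rank functions exists, then each user achieves $M/2$ DoF, along every sequence $\snr\to\infty$.
\item[(iii)] Suppose that each component $c$ contains at most one cycle or has semisimple $\cA_c$. Then each user achieves $M/2$ DoF if and only if an admissible family exists. The algebra $\cA_c$ is semisimple whenever the cross links of $c$ are completely reducible.
\end{enumerate}
\end{theorem}

The theorem and the corollaries below are proved in Section~\ref{proofs}.

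\begin{remark}
The hypothesis of (iii) does not involve the direct links. It holds for $K=3$, since the cross graph is then contained in a $6$-cycle. It also holds for real and complex single-antenna ICs, and for fully connected ICs whose normalized cross links have no common invariant subspace other than $0$ and $\R^M$. It can fail when $K\ge4$ and $M\ge2$. In that case we prove only (i) and (ii).
\end{remark}

In the next two cases the normalized rank function is unique and drops out of the condition.

\begin{corollary}\label{division}
Suppose every $\cA_c$ is a division ring. Then each user achieves $M/2$ DoF if and only if $\rank\bH_{ii}\ge M/2$ for all $i$ and
\[
\rank(\bH_{ii}-a)\ge M/2\quad\text{for all }a\in\cA_c
\]
whenever $\rx_i$ and $\tx_i$ lie in the same component $c$. In particular, consider a real or complex single-antenna IC of any topology with nonzero direct gains. Each user achieves half of its interference-free DoF if and only if $h_{ii}\notin\cA_c$ whenever $\rx_i,\tx_i\in c$.
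\end{corollary}

\begin{corollary}\label{full}
Suppose the cross graph is connected and its algebra is $F^{M\times M}$ for a field $F\subseteq\R$. Then each user achieves $M/2$ DoF if and only if
\[
\dim\{x+\bH_{ii}y:(x,y)\in E\}\ge\tfrac12\dim E
\]
for all $i$ and all real subspaces $E\subseteq\R^{2M}$ spanned by vectors in $F^{2M}$.
\end{corollary}

The condition also governs the total DoF and the DoF region.

\begin{corollary}\label{region}
Assume the hypothesis of Theorem~\ref{main}(iii). If $K\ge3$ and all cross links are invertible, then $\mathsf{DoF}(\bH)=KM/2$ if and only if an admissible family exists. For any topology with invertible direct links, an admissible family exists if and only if the set of achievable tuples is
\begin{equation}\label{polytope}
\{(d_i)\in[0,M]^K:\ d_i+d_j\le M\text{ whenever }i\ne j\text{ and }\bH_{ij}\ne0\}.
\end{equation}
\end{corollary}

\begin{remark}
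Let $M=1$. The map in the injectivity condition is injective exactly when $h_{ii}$ lies outside the field generated by all cross gains. A fully connected IC with $K\ge3$ has a connected cross graph. Hence Corollary~\ref{division} contains \cite[Th.~1]{GBS}, with ``almost all'' replaced by ``all''.

For general topologies, the same replacement in \cite[Th.~1]{GSJBS} would be false. Take
\[
\bH=\begin{pmatrix}\sqrt2&0&1&0&0\\1&1&1&0&0\\0&1&1&1&0\\0&0&0&1&0\\0&1&0&\sqrt2&1\end{pmatrix}.
\]
Only user $1$ has both vertices in one component, namely the path $\tx_1,\rx_2,\tx_3,\rx_1$, whose field is $\Q$. So each user achieves $1/2$ DoF. Yet every scaled version satisfies $h_{11}\cdot h_{23}h_{34}h_{52}=h_{13}h_{21}h_{32}h_{54}$ and thus violates injectivity.
\end{remark}

\begin{remark}
Two new effects appear with several antennas. First, injectivity on rational points is no longer enough. Let $K=M=3$, let all cross links be $\bI$, and let $\bH_{ii}=\bI+(1,\sqrt2,0)^{\mathsf T}(1,\sqrt2,\sqrt3)$. All links are invertible, and $(x,y)\mapsto x+\bH_{ii}y$ is injective on $\Q^3\times\Q^3$. But $\rank(\bH_{ii}-\bI)=1<3/2$, so the users cannot all achieve $3/2$ DoF.

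Second, the condition can no longer be checked user by user. Let $K=3$ and $M=2$, with $\bH_{32}=\diag(1,2)$ and all other cross links $\bI$. Put $G=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. If all direct links equal $G$, each user obtains one DoF by using only its first transmit antenna. If all equal $G^{\mathsf T}$, the second antenna works. If both $G$ and $G^{\mathsf T}$ occur, then \eqref{same} with $S=0$ forces $\rho(\diag(0,1))=\rho(\diag(1,0))=0$, so no family is admissible.
\end{remark}

\section{BALANCING RESULTS}

Fix an achievable tuple $(d_1,\dots,d_K)$ and a corresponding sequence $\snr_\nu\to\infty$. For each $\nu$ choose a code, of length $n=n_\nu$, with error probability at most $1/\nu$ and rates within one bit of the given ones. Let $X_j\in\R^{M\times n}$ be the codeword of user $j$ for a uniform message. We suppress the index $\nu$.

A \emph{signal} is a finite sum $U=\sum_lT_lX^{(l)}$, where the $X^{(l)}$ are among the $X_j$ and independent copies of them, and the real matrices $T_l$ do not depend on $\nu$. Stacking signals gives a signal. Fix a nonprincipal ultrafilter on the indices $\nu$, and define along it
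\[
d(U):=\lim_\nu\frac{H(\lfloor\sqrt{\snr}\,U\rfloor)}{\frac n2\log\snr},\qquad d(U\mid V):=d(U,V)-d(V).
\]
The power constraint and the maximum-entropy bound show that $d(U)$ is at most the number of rows of $U$. For a fixed real matrix $T$, the value of $\lfloor\sqrt{\snr}\,U\rfloor$ leaves only $2^{O(n)}$ possibilities for $\lfloor\sqrt{\snr}\,TU\rfloor$. Factoring $T$ through $\R^{\rank T}$, we obtain
\begin{equation}\label{lip}
d(TU)\le\min\{d(U),\rank T\}.
\end{equation}
In particular, invertible matrices preserve $d$. As for entropy, $d$ is subadditive on stacks and additive on independent stacks, and further conditioning does not increase $d(U\mid V)$.

Let $X,U,V$ be independent signals. Conditioning on $U$ shows that $d(X+U\mid TX+TU)\ge d(X\mid TX)$, that is,
\begin{equation}\label{master}
d(X)-d(TX)\le d(X+U)-d(TX+TU).
\end{equation}
With $T=0$ this gives $d(X)\le d(X+U)$. Applied to the stacks $(X,V)$ and $(U,0)$, with $T$ adding the two blocks, it gives the Kaimanovich--Vershik inequality
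\begin{equation}\label{kv}
d(X+U+V)+d(X)\le d(X+U)+d(X+V).
\end{equation}

\begin{proposition}\label{fano}
Pass to the normalized version, replacing $X_j$ by $D_j^{-1}X_j$, and let $J_i=\sum_{j\ne i}\bH_{ij}X_j$. Then
\begin{equation}\label{rate}
d_i\le d(J_i+\bH_{ii}X_i)-d(J_i)
\end{equation}
for all $i$. For every edge $\{\rx_i,\tx_j\}$,
\begin{equation}\label{edge}
d_j\le d(X_j)\le d(J_i)\le M-d_i.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $W$ be an $M\times n$ random matrix of finite second moment, independent of a noise block $Z$. The entries of $\lfloor W+Z\rfloor-\lfloor W\rfloor-\lfloor Z\rfloor$ lie in $\{0,1\}$. Hence
\begin{align*}
h(W+Z)&\le H(\lfloor W+Z\rfloor)\le H(\lfloor W\rfloor)+H(\lfloor Z\rfloor)+Mn,\\
H(\lfloor W\rfloor)&\le I(W;W+Z)+H(\lfloor W\rfloor\mid W+Z)\le h(W+Z)-h(Z)+H(\lfloor Z\rfloor)+Mn.
\end{align*}
Thus $h(W+Z)=H(\lfloor W\rfloor)+O(n)$, uniformly in $W$. Apply this to both terms of $I(X_i;Y_i)=h(Y_i)-h(Y_i\mid X_i)$ in the original channel. Fano's inequality gives \eqref{rate} for that channel, and multiplying by $B_i$ gives it for the normalized one.

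In \eqref{edge}, the first inequality follows from \eqref{rate} for user $j$ and subadditivity. The second holds because $\bH_{ij}$ is invertible and $\bH_{ij}X_j$ is an independent summand of $J_i$. The third follows from \eqref{rate} for user $i$.
\end{IEEEproof}

Write $U\preceq X$ if $d(X+U')=d(X)$, where $U'$ is a copy of $U$ independent of $X$. Write $U\asymp X$ if also $X\preceq U$. Let $X^{[s]}$ be a stack of $s$ independent copies of $X$.

\begin{lemma}\label{absorb}
The relation $\preceq$ is transitive and has the following properties.
\begin{enumerate}
\item[(a)] If $U\preceq X$, then $TU\preceq TX$, $d(TU)\le d(TX)$, and $d(U)-d(TU)\le d(X)-d(TX)$ for every real matrix $T$.
\item[(b)] If $U\preceq X$ and $d(U)=d(X)$, then $U\asymp X$.
\item[(c)] If $U_1,\dots,U_s\preceq X$, then $(U_1,\dots,U_s)\preceq X^{[s]}$, even if the $U_l$ are dependent.
\item[(d)] If $X\preceq X$, then $-X\preceq X$, and $U+V\preceq X$ for all, possibly dependent, $U,V\preceq X$.
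\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $U\preceq V\preceq X$, take independent copies. By \eqref{kv},
$d(X+U)\le d(V+X+U)\le d(V+X)+d(V+U)-d(V)=d(X)$. This proves transitivity.

For (a), take $U$ and $X$ independent. Inequality \eqref{master} gives $d(TX+TU)=d(TX)$, which proves the first two claims. Interchanging $X$ and $U$ in \eqref{master} gives the third. Part (b) is immediate, and (c) follows from subadditivity.

For (d), let $X,X',X''$ be independent copies. Then
\[
2d(X)\ge d(X+X'',X'+X'')=d(X-X')+d(X'+X''\mid X-X')\ge d(X-X')+d(X),
\]
so $-X\preceq X$. By \eqref{kv}, $X+X'\preceq X$. Parts (c) and (a) give $U+V\preceq X+X'$, and transitivity completes the proof.
\end{IEEEproof}

The next lemma turns a signal into a rank function.

\begin{lemma}\label{ring}
Let $X$ have $M$ rows and satisfy $X\preceq X$. Then $\mathcal R(X):=\{a\in\R^{M\times M}:aX\preceq X\}$ is a $\Q$-algebra closed under group inverses. On any unital subalgebra $\cA\subseteq\mathcal R(X)$, the formula
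\[
\rho(P):=d(PX^{[s]}),\qquad P\in\cA^{r\times s},
\]
defines a rank function. For every real matrix $\Phi$ with $qM$ columns,
\begin{equation}\label{key}
\dim_\rho\ker\Phi\le q\,d(X)-d(\Phi X^{[q]}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{absorb}(d), $\mathcal R(X)$ contains $\pm\bI$ and is closed under sums. It is closed under products because $abX\preceq aX\preceq X$.

Let $a\in\mathcal R(X)$ with $\rank a^2=\rank a$. We have $a^2X\preceq aX$. Since $a=a^\#a^2$, the two signals have the same value of $d$, and so $aX\preceq a^2X$. Multiplying this relation by $(a^\#)^2$ and by $a^\#$ gives
\[
a^\#X\preceq a^\#aX\preceq aX\preceq X.
\]
Thus $a^\#\in\mathcal R(X)$. Taking for $a$ the integer multiples of $\bI$ shows that $\Q\bI\subseteq\mathcal R(X)$.

Lemma~\ref{absorb}(c),(d) gives $QX^{[s]}\preceq X^{[r]}$ for all $Q\in\cA^{r\times s}$. Hence $\rho(PQ)\le\rho(P)$ by Lemma~\ref{absorb}(a), while $\rho(PQ)\le\rho(Q)$ by \eqref{lip}. Additivity on block diagonal matrices follows from independence. For independent stacks $U,V$ of copies of $X$,
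\[
d(PU+TV,QV)\ge d(QV)+d(PU+TV\mid V)=d(QV)+d(PU).
\]
This proves \eqref{axioms}.

Finally, let $P(\ker C)\subseteq\ker\Phi$ as in \eqref{dimrho}. Then $\Phi P=\Psi C$ for some real matrix $\Psi$. The signal $U=PX^{[s]}$ satisfies $U\preceq X^{[q]}$, so Lemma~\ref{absorb}(a) yields
\[
\rho([C;P])-\rho(C)=d(U\mid CX^{[s]})\le d(U\mid\Phi U)=d(U)-d(\Phi U)\le d(X^{[q]})-d(\Phi X^{[q]}).
\]
\end{IEEEproof}

Call a component \emph{large} if it contains at least two transmitters, and \emph{small} otherwise.

\begin{lemma}\label{balance}
Suppose $d_1=\dots=d_K=M/2$. Let $c$ be a large component and $X$ the signal of one of its transmitters. Then $d(X)=M/2$, $X\preceq X$, and $\cA_c\subseteq\mathcal R(X)$. Moreover, $X_j\asymp X$ and $J_i\asymp X$ for all $\tx_j,\rx_i\in c$.
\end{lemma}

\begin{IEEEproof}
By \eqref{edge}, $d(X_j)=d(J_i)=M/2$ at all vertices of $c$. Consider an edge $\{\rx_i,\tx_j\}$ whose receiver has degree at least two. Write $J_i=U+V$ with $U=\bH_{ij}X_j$. The signals $U$ and $V$ are independent, and $V$ contains another interferer. Therefore $d(U)=d(V)=d(U+V)=M/2$, so $U\asymp V$ and hence $U\preceq U$. Lemma~\ref{absorb} now gives $J_i\asymp U$ and $X_j\preceq X_j$.

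Every transmitter of $c$ lies on such an edge. Consequently $J_i\asymp\bH_{ij}X_j$ holds on the remaining edges too, where $J_i=\bH_{ij}X_j$. The links on the spanning tree equal $\bI$, so all $X_j$ and $J_i$ in $c$ are equivalent to $X$. For any edge of $c$ it follows that $\bH_{ij}X\asymp\bH_{ij}X_j\asymp J_i\asymp X$. Lemma~\ref{ring} then gives $\cA_c\subseteq\mathcal R(X)$.
\end{IEEEproof}

\section{PROOF OF THEOREM \ref{main}}\label{proofs}

\subsection{Necessity}

Suppose each user achieves $M/2$ DoF. For a large component, let $\rho_c$ be the rank function supplied by Lemmas~\ref{ring} and~\ref{balance}. A small component is a tree, so $\cA_c=\Q\bI$, and we take $\rho_c=\frac M2\rank_\Q$. In this case $\dim_{\rho_c}L=0$ for every proper subspace $L\subset\R^M$. Indeed, if a rational row $P$ does not vanish on the rational kernel of $C$, then $P(\ker C)=\R^M$.

Fix $i$, with $\rx_i\in c$ and $\tx_i\in c'$. For $S=\R^M$, both \eqref{same} and \eqref{diff} are automatic. Let $S$ be proper, and let $\Pi$ be the orthogonal projection with kernel $S$. Every signal $U$ with $M$ rows satisfies $d(U)\le d(\Pi U)+\dim S$ by \eqref{lip}. Hence \eqref{rate} implies
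\begin{equation}\label{proj}
d(\Pi J_i+\Pi\bH_{ii}X_i)\ge d(J_i)+M/2-\dim S.
\end{equation}

Suppose $c=c'$. Since $\rx_i$ is not adjacent to $\tx_i$, the component is large. With $X$ as in Lemma~\ref{balance}, we have $(J_i,X_i)\preceq X^{[2]}$. For $\Phi=(\Pi\ \ \Pi\bH_{ii})$, Lemma~\ref{absorb}(a) and \eqref{proj} give $d(\Phi X^{[2]})\ge M-\dim S$. Now \eqref{key} yields \eqref{same}.

Suppose $c\ne c'$. Then
\begin{equation}\label{rxside}
\dim_{\rho_c}S\le d(J_i)-d(\Pi J_i).
\end{equation}
For large $c$ this follows from \eqref{key} and $J_i\asymp X$, and for small $c$ the left side is zero. The right side of \eqref{rxside} is at most $\dim S$, so \eqref{diff} holds if its second term vanishes. If that term does not vanish, then
\begin{equation}\label{txside}
\dim_{\rho_{c'}}\ker(\Pi\bH_{ii})\le M/2-d(\Pi\bH_{ii}X_i).
\end{equation}
For large $c'$ this is again \eqref{key}. For small $c'$ it holds because a nonzero left side forces $\Pi\bH_{ii}=0$. Adding \eqref{rxside} and \eqref{txside}, and using subadditivity and \eqref{proj}, gives \eqref{diff}. This proves (i).

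\subsection{Sufficiency}

Let $(\rho_c)$ be admissible and linear. We use distinct indices $\alpha$ for the summands \eqref{linear} of different components, and write $\alpha\in c$ for those of $\rho_c$. Each $F_\alpha$ has characteristic zero, each $\pi_\alpha$ is $\Q$-linear, and $\sum_{\alpha\in c}w_\alpha k_\alpha=M/2$. We first align interference in the spaces $F_\alpha^{k_\alpha}$, and then map the resulting constellations to $\R^M$ at random.

\emph{Alignment.} This step adapts the monomial construction of \cite{CJ,MOMK} and the growth argument of \cite[Lem.~1]{GSJBS}. Fix $\varepsilon>0$ and $\alpha\in c$. Let $\mathcal W_\ell\subseteq F_\alpha$ be the $\Q$-span of the monomials of degree at most $\ell$ in the entries of the matrices $\pi_\alpha(G)$, where $G$ runs over the cross links of $c$. Its dimension is positive and grows at most polynomially in $\ell$. We can therefore choose $\ell$ with
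\[
g_\alpha:=\dim_\Q\mathcal W_{\ell+1}\le(1+\varepsilon)\dim_\Q\mathcal W_\ell.
\]
Put $V_\alpha=\mathcal W_\ell^{k_\alpha}$ and $V'_\alpha=\mathcal W_{\ell+1}^{k_\alpha}$. Let $\Lambda_\alpha$ be the finite-dimensional real vector space of $\Q$-linear maps $f:V'_\alpha\to\R^M$ such that
\begin{equation}\label{intertwine}
f(\pi_\alpha(G)v)=Gf(v)\quad\text{for all }v\in V_\alpha\text{ and all cross links }G\text{ of }c.
\end{equation}
For a real subspace $L\subseteq(\R^M)^q$, define the $\Q$-space
\[
E_\alpha(L):=\{(v_1,\dots,v_q)\in(V'_\alpha)^q:\ (f(v_1),\dots,f(v_q))\in L\text{ for all }f\in\Lambda_\alpha\}.
\]

\begin{lemma}\label{count}
For every component $c$ and every such $L$,
\[
\sum_{\alpha\in c}\frac{w_\alpha}{g_\alpha}\dim_\Q E_\alpha(L)\le\dim_{\rho_c}L.
\]
\end{lemma}

\begin{IEEEproof}
We may assume that some $E_\alpha(L)$ is nonzero. Fix $\alpha\in c$ and a $\Q$-basis $b=(b_1,\dots,b_s)$ of $V'_\alpha$. For a cross link $G$ and a basis vector $v$ of $V_\alpha$, write $v=\sum_lp_lb_l$ and $\pi_\alpha(G)v=\sum_lp'_lb_l$. Let $C_\alpha$ be the matrix over $\cA_c$ with one row $(p_lG-p'_l\bI)_{l\le s}$ for each pair $(G,v)$, or a zero row if $c$ has no edge. Then
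\[
\ker C_\alpha=\{(f(b_l))_{l\le s}:f\in\Lambda_\alpha\},\qquad\pi_\alpha(C_\alpha)b=0.
\]
For each vector $e$ in a basis of $E_\alpha(L)$, write $e=P_{\alpha,e}b$ with $P_{\alpha,e}\in\Q^{q\times s}$, and view this matrix over $\cA_c$. The definition of $E_\alpha(L)$ gives $P_{\alpha,e}(\ker C_\alpha)\subseteq L$.

Let $C$ be block diagonal, with one block $C_\alpha$ for each pair $(\alpha,e)$, $\alpha\in c$. Let $P$ be the block row formed by the corresponding $P_{\alpha,e}$. Then $P(\ker C)\subseteq L$. For each $\alpha$, the $F_\alpha$-space $\pi_\alpha(P)(\ker\pi_\alpha(C))$ contains $E_\alpha(L)$ and has dimension
\[
u_\alpha:=\rank\pi_\alpha([C;P])-\rank\pi_\alpha(C).
\]
It projects injectively onto some $u_\alpha$ of the $qk_\alpha$ coordinates. Vectors in $E_\alpha(L)$ have all their coordinates in $\mathcal W_{\ell+1}$, so $\dim_\Q E_\alpha(L)\le u_\alpha g_\alpha$. Finally, $\sum_\alpha w_\alpha u_\alpha=\rho_c([C;P])-\rho_c(C)\le\dim_{\rho_c}L$.
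\end{IEEEproof}

\emph{Constellations.} Fix a basis of $V_\alpha$. Choose a basis of $V'_\alpha$ in which these basis vectors and their images under all $\pi_\alpha(G)$ have integer coordinates. For $N\ge2$, let $\mathcal X_\alpha\subset V_\alpha$ consist of the vectors with coordinates in $\{0,\dots,N-1\}$. Let $\mathcal D_\alpha\subset V'_\alpha$ consist of the vectors with integer coordinates of absolute value at most $\kappa N$. We choose the integer $\kappa$, independent of $N$, so that $\mathcal D_\alpha$ contains $\mathcal X_\alpha-\mathcal X_\alpha$ and $\sum_{j\ne i}\pi_\alpha(\bH_{ij})(\mathcal X_\alpha-\mathcal X_\alpha)$ whenever $\alpha,\rx_i\in c$. Put $\beta=2\kappa N+1$. By coordinate projection, a $\Q$-subspace $E\subseteq(V'_\alpha)^q$ contains at most $\beta^{\dim_\Q E}$ points of $\mathcal D_\alpha^q$.

We now keep $\varepsilon$ and $N$ fixed and let an integer $m$ grow. The positive constants $\gamma_1,\gamma_2,\gamma_3$ below do not depend on $m$. Put $n_\alpha=\lfloor mw_\alpha/g_\alpha\rfloor$. Draw $f_{\alpha,l}$, $1\le l\le n_\alpha$, independently and uniformly from a fixed unit ball of $\Lambda_\alpha$. Transmitter $\tx_j\in c$ encodes symbols $v_{j,\alpha,l}\in\mathcal X_\alpha$ as
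\[
\sum_{\alpha\in c}\sum_{l=1}^{n_\alpha}f_{\alpha,l}(v_{j,\alpha,l}).
\]
This vector has norm $O(m)$. Let $\rx_i\in c$ and $\tx_i\in c'$, and compare two choices of the symbols of all users. By \eqref{intertwine}, the noiseless outputs at receiver $i$ differ by $\sqrt{\snr}$ times
\[
\Delta(x,y)=\sum_{\alpha\in c}\sum_lf_{\alpha,l}(x_{\alpha,l})+\bH_{ii}\sum_{\alpha\in c'}\sum_lf_{\alpha,l}(y_{\alpha,l}),
\]
where $x_{\alpha,l},y_{\alpha,l}\in\mathcal D_\alpha$. If the symbols of user $i$ differ, then $y\ne0$.

\emph{Minimum distance.} For fixed $(x,y)$, collect terms to write $\Delta=\sum_{\alpha,l}\varphi_{\alpha,l}(f_{\alpha,l})$. The linear maps $\varphi_{\alpha,l}:\Lambda_\alpha\to\R^M$ belong to a finite set that does not depend on $m$. Let $S(x,y)$ be the sum of their images. It, too, ranges over a finite set independent of $m$.

Suppose $S=S(x,y)\ne0$. We can select at most $M$ nonzero maps $\varphi_{\alpha,l}$ whose images span $S$. The sum of the selected terms is a surjective linear image of a random vector with bounded, compactly supported density. It therefore has a bounded density on $S$, and only finitely many such densities can occur. Conditioning on the other terms gives
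\begin{equation}\label{smallball}
\Pr\{\|\Delta(x,y)\|\le\eta\}\le\gamma_1\eta^{\dim S}\qquad(\eta>0).
\end{equation}

Next we count the pairs with $S(x,y)=S$. If $c=c'$, every $(x_{\alpha,l},y_{\alpha,l})$ lies in $E_\alpha(L)$, where $L$ is the subspace in \eqref{same}. If $c\ne c'$, then $x_{\alpha,l}\in E_\alpha(S)$ for $\alpha\in c$, and $y_{\alpha,l}\in E_\alpha(\{y:\bH_{ii}y\in S\})$ for $\alpha\in c'$. In both cases, Lemma~\ref{count} and admissibility give
\begin{equation}\label{number}
\#\{(x,y):S(x,y)=S\}\le\beta^{m\dim S}.
\end{equation}
In particular, only $(x,y)=0$ has $S(x,y)=0$.

Take $\eta=\theta\beta^{-m}$ with $0<\theta\le1$. By \eqref{smallball} and \eqref{number}, the probability that $\|\Delta(x,y)\|\le\eta$ for some receiver and some $(x,y)\ne0$ is at most $\gamma_2\theta$. Choose $\theta<1/\gamma_2$ and fix maps $f_{\alpha,l}$ for which this event does not occur.

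\emph{Rates.} Undo the normalization, which changes norms by bounded factors, and divide all inputs by a common $O(m)$ factor to meet the power constraint. At each receiver, noiseless outputs with different desired symbols are then at distance at least $\gamma_3\sqrt{\snr}\,\beta^{-m}/m$. Let $m$ be the largest integer with $m^2\beta^m\le\sqrt{\snr}$. The distance tends to infinity with $\snr$, so nearest-point detection recovers the desired symbols with error probability $o(1)$.

Use independent uniform symbols and random coding, with interference treated as noise. By Fano's inequality, all users simultaneously achieve rates
\[
R_i\ge(1-o(1))\sum_{\alpha\in c'}n_\alpha\dim_\Q V_\alpha\,\log N\ge(1-o(1))\frac{mM\log N}{2(1+\varepsilon)},
\]
where $\tx_i\in c'$. Since $m\log\beta\sim\frac12\log\snr$, each user obtains at least
\[
\frac{M}{2(1+\varepsilon)}\cdot\frac{\log N}{\log(2\kappa N+1)}
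\]
DoF as $\snr\to\infty$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (ii).

\subsection{Matching the two conditions}\label{match}

We first determine the algebras, and then show that all their rank functions are linear.

\emph{Completely reducible cross links.} Let $\cA=\cA_c$, and let $\mathcal B$ be the real algebra generated by $\bI$ and the cross links of $c$. It acts faithfully and completely reducibly on $\R^M$, so it is semisimple. Since $a^\#$ is a real polynomial in $a$, the real span of $\cA$ is $\mathcal B$.

Suppose a left ideal $\mathcal I$ of $\cA$ consists of nilpotent elements, and let $a\in\mathcal I$. Then $\tr(ba)=0$ for all $b\in\cA$, and hence for all $b\in\mathcal B$. All powers of $ba$ thus have trace zero. So $\mathcal Ba$ is a nil left ideal of $\mathcal B$, which forces $a=0$. Consequently every nonzero left ideal of $\cA$ contains a non-nilpotent element $a$, and with it the nonzero idempotent $(a^M)^\#a^M$.

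Given a left ideal $\mathcal I$, take an idempotent $e\in\mathcal I$ of largest trace. If $\mathcal I(\bI-e)\ne0$, this left ideal contains a nonzero idempotent $e'$, and $e'e=0$. Then $e+e'-ee'$ is an idempotent in $\mathcal I$ with trace $\tr e+\tr e'$, a contradiction. Hence $\mathcal I=\cA e$. Every left ideal is therefore a direct summand, and $\cA$ is semisimple.

\emph{At most one cycle.} Here all cross links of $c$ equal $\bI$, except possibly one link $T$. Split $\R^M$ into the two $T$-invariant subspaces on which the complex eigenvalues of $T$ are algebraic and transcendental, respectively. On the first, $T$ has a minimal polynomial $\mu\in\Q[t]$. On the second, every nonzero rational polynomial in $T$ is invertible. The element $\mu(T)^\#\mu(T)$ of $\cA_c$ projects onto the second subspace along the first. Thus $\cA_c$ contains $\Q[t]/(\mu)\times\Q(t)$, with a factor omitted if its subspace is zero. This ring is a product of local rings whose nonunits are nilpotent. If $\rank a^2=\rank a$, each coordinate of $a$ is a unit or zero, so the ring is closed under group inverses and equals $\cA_c$.

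Under the hypothesis of (iii), the Artin--Wedderburn theorem and the preceding paragraph show that each $\cA_c$ is a finite product of rings of two kinds: $D^{k\times k}$ with $D$ a division ring, and $\Q[t]/(p^k)$ with $p$ irreducible. Their rank functions are known (see \cite{JL}); we include the short argument.

For a central idempotent $e$, each of $P$ and $\diag(eP,(\bI-e)P)$ is obtained from the other by left and right multiplication. So $\rho(P)=\rho(eP)+\rho((\bI-e)P)$, and it suffices to treat one factor.

On $D^{k\times k}$, let $e$ be an idempotent of rank one over $D$. A matrix $P$ of rank $r$ over $D$ and the diagonal matrix with $r$ entries $e$ are obtained from each other by left and right multiplication. Thus $\rho(P)=r\rho(e)$, and all rank functions are proportional. The ring $D$ embeds in $\R^{M\times M}$ and therefore satisfies a polynomial identity. By Kaplansky's theorem \cite{Kap}, a division ring with a polynomial identity is finite-dimensional over its center. The regular representation of $D^{k\times k}$ over this center gives a nonzero linear rank function. Hence all its rank functions are linear.

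On $\Q[t]/(p^k)$, the Smith normal form shows that $\rho$ is determined by the numbers $\sigma_j=\rho(p^j)$, which vanish for $j\ge k$. For $j\ge1$, the matrix $\left(\begin{smallmatrix}p^j&p^{j-1}\\0&p^j\end{smallmatrix}\right)$ is equivalent to $\diag(p^{j-1},p^{j+1})$. By \eqref{axioms}, $\omega_j:=\sigma_{j-1}-2\sigma_j+\sigma_{j+1}\ge0$. Summing twice gives
\[
\sigma_j=\sum_{l=1}^k\omega_l\max\{l-j,0\}.
\]
Multiplication by $p^j$ on $\Q[t]/(p^l)$ has $\Q$-rank $\max\{l-j,0\}\deg p$. So $\rho$ is the combination of these representations with weights $\omega_l/\deg p$, and is linear.

Part (iii) now follows from (i) and (ii). This completes the proof of Theorem~\ref{main}.

\subsection{The corollaries}

If $\cA_c$ is semisimple, every matrix $C$ over $\cA_c$ has a matrix $C'$ over $\cA_c$ with $CC'C=C$. Then $P_0=P-PC'C$ has image $P(\ker C)$, and $\rho([C;P])=\rho([C;P_0])\le\rho(C)+\rho(P_0)$. Hence \eqref{dimrho} simplifies to
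\begin{equation}\label{simple}
\dim_\rho L=\sup\{\rho(P):\im P\subseteq L\}.
\end{equation}

\begin{IEEEproof}[Proof of Corollary~\ref{division}]
By Section~\ref{match}, $\rho_c$ must be $M/2$ times the rank over $\cA_c$. By \eqref{simple}, $\dim_{\rho_c}L$ is $M/2$ times the dimension of the right $\cA_c$-space $\{v\in\cA_c^{q\times1}:\im v\subseteq L\}$. Only proper subspaces $S$ need checking. In \eqref{same}, this space contains no $(a,0)$ with $a\ne0$, because $a$ is invertible. Its dimension is thus at most one, with equality exactly when it contains some $(-a,\bI)$, that is, when $\im(\bH_{ii}-a)\subseteq S$. The left side of \eqref{diff} is $M/2$ if $\im\bH_{ii}\subseteq S$ and zero otherwise. This gives the rank conditions. For single-antenna ICs, normalized by real or complex scalars, $h_{ii}-a$ is either zero or invertible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{full}]
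The only rank function with $\rho(\bI)=M/2$ is half the ordinary rank. The images of matrices over $F^{M\times M}$ are exactly the subspaces spanned by vectors with entries in $F$. The claim follows from \eqref{simple} and \eqref{same}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{region}]
By Proposition~\ref{fano}, every achievable tuple lies in \eqref{polytope}. Passing to a subsequence shows that $\mathsf{DoF}(\bH)$ is the largest sum of an achievable tuple. If all pairs are constrained and $K\ge3$, the sum is at most $KM/2$, with equality only at $(M/2,\dots,M/2)$. This proves the first claim.

The polytope \eqref{polytope} contains $(M/2,\dots,M/2)$, so its achievability implies that an admissible family exists. Conversely, suppose such a family exists. All vertices of \eqref{polytope} lie in $\{0,M/2,M\}^K$ \cite{NT}. At a vertex, silence the users with $d_i=0$. A user with $d_i=M$ then neither causes nor receives interference among the active users, and achieves $M$ DoF. The others use the scheme of part (ii). These schemes work along every sequence $\snr\to\infty$, so time sharing gives the whole polytope.
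\end{IEEEproof}

\end{document}
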